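# Gradient or Thermal: A Classification of the Stable Regular Update Rules for Convex Networks of Scalar Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents with scalar actions try to minimize a smooth convex cost by applying random local rules at random times. We determine which rules keep every such network near its optimum. The rules considered are translation invariant, reduce the local cost on average up to a bounded error, and have positive densities that depend smoothly on that cost. Networks may have arbitrary positive activation probabilities and any convex cost, pairwise or not, with bounded level sets, bounded derivatives of each order at least two, and coordinate curvatures in a fixed interval. A finite collection of rules is stable on all these networks in exactly two cases: every rule takes a fixed gradient step on average, or every rule preserves the Gibbs distribution at one common temperature. For any other collection there is a strictly convex network whose optimality gap grows at least linearly with probability 1. There are also strongly convex networks whose mean gap is inversely proportional to the strong convexity constant. In particular, no rule in this class that is a best response on average is stable, and logit response is the only stable memoryless rule.**

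***Index Terms*—Bounded rationality, coordinate descent, distributed optimization, Gibbs sampling, ratchets, stability.**

## I. Introduction

In distributed network optimization, each agent adjusts its own variable in response to its neighbors, and a global cost is reduced as a by-product. The agents may be sensors, people, or animals, and their adjustments contain errors. A model of such a system has to specify these errors. It then has to explain why they do not accumulate.

Three specifications are in use. In stochastic approximation, the displacement is a gradient step on average. In log-linear learning [1] and Gibbs sampling [2], an action is chosen with probability exponentially small in its cost. Eksin and Ribeiro [3] proposed a third, called heuristic rationality, in which the new action is a best response on average. For costs with strong convexity constant $m$, they proved that the optimality gap returns infinitely often to a level of order $1/m$. They distinguished their rules from stochastic gradient steps [3, Remark 1], and they expected their theorem to fail without strong convexity [3, Remark 2].

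The mechanism behind that theorem is a drift inequality, which many other rules also satisfy. A strongly convex cost eventually overpowers bounded errors, whether or not they are biased. The theorem therefore leaves open which kinds of error are harmless in themselves.

Several lines of work show that the form of the error matters. It affects equilibrium selection in finite games [4], [5]. Small perturbations can make an ergodic sampler transient [6]. Gradient noise biases iterates on nonquadratic costs, although the stationary mean gradient of stochastic gradient descent is zero [7], and this bias yields lower bounds for methods that take several local steps [8]. In physics, the conversion of fluctuations into directed motion is known as the ratchet effect [9]. The work closest to ours is that of Metzger, Ro, and Tailleur [10]. In specific particle models they identify two mechanisms that suppress this effect, namely time reversal symmetry and an effective conservation of momentum. Our question also resembles the characterization of Gibbs states as those from which no work can be extracted, however many copies are available [11], [12].

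This paper classifies the harmless rules without assuming a parametric form. Rules may depend on the agent's previous action and may differ between agents. For scalar actions, and under the regularity assumptions of Section III, we show the following.

(i) Gradient rules remain near optimal without strong convexity. So do rules that preserve the Gibbs distribution at a common temperature.

(ii) Every other finite collection of rules drives some strictly convex network to infinity. That network may require unequal activation probabilities and interactions among more than two agents.

Statement (i) follows from standard arguments. Statement (ii) is the contribution, and we know of no earlier converse of this kind. The two stable classes are counterparts of the two mechanisms in [10], and (ii) proves that in the present model there is no third.

We first describe the model and the three families of rules (Section II), and then prove (i) (Theorem 1 in Section III). The proof of (ii) starts by turning any nonzero stationary force into a diverging network. It then computes the force felt by an agent weakly coupled to an arbitrary network, and shows that this force can always vanish only for the two classes (Theorem 2 in Section IV). We apply the result to particular rules (Section V) and close with the questions that remain (Section VI).

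## II. Local Update Rules

Fix $0<\mu<M$. A function $f:\mathbb R^N\to\mathbb R$ is *admissible* if it is smooth and convex, its level sets are bounded, its derivatives of each order at least two are bounded, and each $\partial_i^2f$ takes values in a compact subset of $(\mu,M)$. Each agent thus faces a well conditioned problem, but $f$ need not be strongly convex. Let $\mathcal C$ be the set of admissible functions of one variable.

A *rule* assigns a Markov kernel $K_\varphi$ on $\mathbb R$ to each $\varphi\in\mathcal C$. An agent with local cost $\varphi$ and current action $x$ draws its new action from $K_\varphi(x,\cdot)$. Its mean displacement is

$$d_\varphi(x):=\int (z-x)\,K_\varphi(x,dz).$$

Let $\mathcal R$ be a nonempty finite set of rules. A *network* consists of an admissible cost $f$, a rule from $\mathcal R$ for each of the $N$ agents, and activation probabilities $p_i>0$. At each step an agent $i$ is selected independently with probability $p_i$ and applies its rule to the local cost $f(\cdot,x_{-i})$. Unequal probabilities are allowed, as in [3, Remark 3]. The optimality gap after $k$ steps is

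$$F_k:=f(x(k))-\min f.$$

*Definition 1:* The set $\mathcal R$ is *stable* if $\liminf_k F_k<\infty$ almost surely, for every network and every initial state.

### A. Heuristic Rational Rules

A rule is *heuristic rational* [3] if $x+d_\varphi(x)=\operatorname{argmin}\varphi$ for all $\varphi$ and $x$. An example is the best response plus independent centered Gaussian noise.

### B. Gradient Rules

A rule is a *gradient rule* if there is a constant $\gamma>0$ such that

$$d_\varphi(x)=-\gamma\varphi'(x)\qquad\text{for all }\varphi\in\mathcal C,\ x\in\mathbb R. \tag{1}$$

The fluctuations around this mean may depend on $\varphi$ and $x$.

### C. Thermal Rules

A rule is *thermal at temperature* $T>0$ if, for every $\varphi\in\mathcal C$, the probability law with density proportional to $e^{-\varphi/T}$ is invariant for $K_\varphi$. Reversibility is not required. The simplest example is *logit response*, which draws the new action directly from this law.

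## III. Near Optimality

We say that $\varphi_n\to\varphi$ in $\mathcal C$ if $\varphi_n'\to\varphi'$ pointwise and $\sup_n\|\varphi_n^{(j)}\|_\infty<\infty$ for every $j\ge2$. Let $\mathcal G$ be the space of smooth functions on $\mathbb R$ whose derivatives of each order at least one are bounded, with seminorms $\|g\|_r:=\max_{1\le j\le r}\|g^{(j)}\|_\infty$. Let $C_b^\infty$ denote the smooth functions that are bounded together with each derivative. For signed kernels on $\mathbb R$ we use the norm

$$\|D\|:=\sup_x\int\Big(1+\frac{|z|}{1+|x|}\Big)|D|(x,dz).$$

A rule is *regular* if it satisfies the following assumptions.

**(A1) Translation invariance.** The kernel $K_\varphi$ depends only on $\varphi'$. Translating $\varphi$ and the current action by the same amount translates the law of the new action by that amount.

**(A2) Descent up to a bounded error.** There are constants $\alpha,s>0$ such that, for all $\varphi$ and $x$,

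$$\int\varphi(z)K_\varphi(x,dz)\le\varphi(x)-\alpha\varphi'(x)^2+s.$$

**(A3) Positive density.** The law $K_\varphi(x,dz)$ has a positive density that is jointly sequentially continuous in $(\varphi,x,z)$.

**(A4) Smooth dependence on the cost.** For every $\varphi\in\mathcal C$ and $j\ge1$ there is $r\ge2$ such that $g\mapsto K_{\varphi+g}$ is $j$ times Fréchet differentiable for $\|\cdot\|_r$ on $\{g\in\mathcal G:\varphi+g\in\mathcal C\}$, with derivatives bounded on bounded sets.

Assumption (A2) is the single agent form of the inequality behind [3, Lemma 1]. Logit response is regular. Indeed, its expected cost is at most $\min\varphi+T$ by convexity and integration by parts, while $\min\varphi\le\varphi(x)-\varphi'(x)^2/2M$. The other assumptions follow from its explicit density.

Rules of the form $\Phi_\varphi(x)+\sigma\xi$, with $\xi$ standard Gaussian and $\sigma>0$, are regular when $\Phi_\varphi$ is the best response, a proximal step, or a fixed number of gradient steps of size at most $1/M$. In these cases (A2) is the usual descent estimate, with $s=M\sigma^2/2$. Assumption (A4) follows from the chain rule and the implicit function theorem, because a perturbation $g\in\mathcal G$ changes $\Phi_\varphi$ by a bounded function.

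From now on all rules in $\mathcal R$ are regular. We take $\alpha$ and $s$ common to all of them, with $\alpha\mu<1/2$. The letter $C$ denotes constants that may change from line to line, and $U_\pm:=\max(\pm U,0)$.

*Lemma 1:* There is a constant $C_0\ge\alpha$ such that the displacement $\Delta$ of an agent with marginal cost $U=\varphi'(x)$ satisfies

$$\mathbb E\Delta^2\le C_0(1+U^2),\qquad \mathbb E\Delta\ge w(U):=\alpha U_--C_0U_+-C_0. \tag{2}$$

*Proof:* Since $\varphi''\ge\mu$, (A2) gives $U\,\mathbb E\Delta+\frac\mu2\mathbb E\Delta^2\le s-\alpha U^2$. The Cauchy–Schwarz inequality yields the first bound. For $U\le-1$, the same inequality gives $\mathbb E\Delta\ge\alpha|U|-s$. For $U>-1$, the second bound follows from the first after enlarging $C_0$. ■

*Theorem 1:* Suppose that all rules in $\mathcal R$ are gradient rules, or that all are thermal at the same temperature. There is a constant $C$, depending only on $\mathcal R$, such that for every network and initial state

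$$\liminf_{k\to\infty}F_k\le \frac{C}{p_{\min}}\quad\text{a.s.},\qquad p_{\min}:=\min_ip_i. \tag{3}$$

*Proof:* Let $x^*$ minimize $f$. For gradient rules with steps $\gamma_i$, we use the weighted distance familiar from randomized coordinate descent [13],

$$D_k:=\sum_i\frac{(x_i(k)-x_i^*)^2}{2\gamma_ip_i}.$$

Write $\mathbb E_k$ for expectation given the first $k$ steps. Convexity, (1), (2), and (A2) give

$$\begin{aligned}\mathbb E_k[D_{k+1}-D_k]&\le-F_k+C\big(N+|\nabla f(x(k))|^2\big),\\ \mathbb E_k[F_{k+1}-F_k]&\le-\alpha p_{\min}|\nabla f(x(k))|^2+s.\end{aligned}$$

Since $N\le1/p_{\min}$, the nonnegative process $D_k+CF_k/(\alpha p_{\min})$ has drift at most $-F_k+C'/p_{\min}$. By optional stopping, for each $\varepsilon>0$ the event $F_k\le C'/p_{\min}+\varepsilon$ almost surely occurs after any given time. This proves (3).

For thermal rules, every update preserves the law $\pi\propto e^{-f/T}$. By (A3), the $N$-step kernel dominates an everywhere positive density, so $\pi$ is ergodic. Hence the time average of $F_k$ converges almost surely to $\pi(f)-\min f$ from Lebesgue almost every initial state. This extends to every initial state, because the state has a density once all agents have been active. Finally, convexity and integration by parts give

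$$\pi(f)-\min f\le\pi\big(\nabla f\cdot(x-x^*)\big)=NT.\qquad■$$

With equal activation probabilities, (3) bounds the loss per agent independently of the size and conditioning of the network. We show next that no other collection of regular rules is even stable.

## IV. Escape From Near Optimality

*Theorem 2:* Let $\mathcal R$ be a finite set of regular rules. Suppose that they are not all gradient rules, and that they are not all thermal at a common temperature. Then the following hold.

(a) There is a network whose cost has an everywhere positive definite Hessian and a unique minimizer, and a constant $c>0$, such that from every initial state

$$\liminf_{k\to\infty}F_k/k\ge c\quad\text{a.s.} \tag{4}$$

(b) There are constants $c,C,\eta>0$ and networks indexed by $m\in(0,\eta]$, all with the same agents, rules, and activation probabilities. Their strong convexity constants lie in $[cm,Cm]$, and from every initial state

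$$\frac cm\le\liminf_{k\to\infty}\frac1k\sum_{l<k}\mathbb EF_l\le\limsup_{k\to\infty}\mathbb EF_k\le\frac Cm. \tag{5}$$

Consequently, the hypothesis of Theorem 1 is necessary and sufficient for stability.

The proof studies stationary laws of an auxiliary class of well conditioned networks. We begin with their basic properties.

### A. Anchored Networks

A network is *anchored* if its cost has the form

$$f(x)=\sum_i\varphi_i(x_i)+c(x),\qquad\varphi_i\in\mathcal C,\quad c\in C_b^\infty(\mathbb R^N),$$

and the eigenvalues of $\nabla^2f$ lie in a compact subset of $(\mu,M)$. Let $P$ be its transition kernel. Let $\mathcal B$ be the Banach space of measurable functions with norm $\sup_x|q(x)|/(1+|x|)$.

By (A3), Scheffé's lemma, and (2), the quantity $K_\varphi q(x)$ is jointly continuous in $(\varphi,x)$ for every $q\in\mathcal B$. Likewise, $P$ maps bounded continuous functions to bounded continuous functions.

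We use Harris' theorem in the following form [14]. Suppose that $V\ge1$ satisfies $PV\le\rho V+C$ with $\rho<1$. Suppose also that, on each sublevel set of $V$, the measures $P^N(x,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\pi$, and $P^k\to\pi$ exponentially fast in the operator norm induced by $\sup|q|/V$.

*Lemma 2:*

(a) An anchored network has a unique invariant law $\pi_f$. Its second moment is bounded in terms of the $\varphi_i$, $\|c\|_\infty$, and $\|\nabla c\|_\infty$, uniformly in the activation probabilities. The series $Z:=\sum_{k\ge0}(P^k-\pi_f)$ converges in operator norm on $\mathcal B$, and $(I-P)Z=I-\pi_f$.

(b) Let $c_t\in C_b^\infty$ depend smoothly, in every $C^r$ norm, on a finite dimensional parameter $t$, with $c_0=0$. Then $\pi_{f+c_t}$ is smooth near $t=0$ in the dual norm of $\mathcal B$. Its first derivatives at zero are given by the bilinear *response*

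$$\chi_f(a;g):=\frac{d}{dt}\Big|_{t=0}\pi_{f+tg}(a),$$

evaluated at the corresponding derivatives $g$ of $c_t$. For $N=1$, the same holds for perturbations in $\mathcal G$.

(c) For a single agent, write $R_\varphi$ for the invariant law. It has a positive density. If $\varphi_n\to\varphi$ in $\mathcal C$, then $R_{\varphi_n}\to R_\varphi$ weakly, with bounded second moments.

*Proof:* (a) Normalize $\min\varphi_i=0$, so that $(\varphi_i')^2\ge2\mu\varphi_i$. Applying (A2) to $\varphi_i+c(\cdot,x_{-i})$ gives

$$P\varphi_i\le(1-p_i\alpha\mu)\varphi_i+p_iC. \tag{6}$$

The function $V:=(1+\sum_i\varphi_i)^{1/2}$ is comparable to $1+|x|$. By (6) and Jensen's inequality, there is $\rho<1$ with

$$PV^2\le\rho^2V^2+C,\qquad PV\le\rho V+C. \tag{7}$$

Activating the agents once each, in order, shows that $P^N$ dominates a positive continuous density. Harris' theorem therefore applies. Iterating (6) gives $\pi_f(\varphi_i)\le C/(\alpha\mu)$.

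(b) A signed kernel $D$ acting on one coordinate has operator norm at most $2\|D\|$ on $\mathcal B$. Thus (A4), whose bounds are uniform over the other coordinates, shows that the perturbed kernel $P_t$ is smooth in $t$ as an operator on $\mathcal B$. Invariance gives the standard perturbation identity [15]

$$\pi_{f+c_t}-\pi_f=\pi_{f+c_t}(P_t-P)Z. \tag{8}$$

Hence $\pi_{f+c_t}=\pi_f[I-(P_t-P)Z]^{-1}$ for small $t$, which proves (b).

(c) Positivity follows from (A3). By (A2), $R_{\varphi_n}(\varphi_n-\min\varphi_n)\le s/(2\alpha\mu)$. The minimizers converge, so the second moments are bounded. By joint continuity, every weak limit point is invariant for $K_\varphi$. ■

The next lemma describes an agent that is active much less often than the others.

*Lemma 3:* Let $f(X,y)$ be anchored, where $y$ is the action of one agent. Activate that agent with probability $\lambda$ and the others in fixed proportions. Let $\pi_y$ be the invariant law of the others when $y$ is frozen. Then the kernel

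$$\bar K(y,\cdot):=\int\pi_y(dX)\,K_{f(X,\cdot)}(y,\cdot)$$

has a unique invariant law $\nu$. As $\lambda\to0$, the invariant law of the network converges weakly to $\nu(dy)\pi_y(dX)$, with bounded second moments. If $\tau g(y)$ is added to $f$, with $g\in C_b^\infty$, then $\nu$ is weakly continuous at $\tau=0$.

*Proof:* Tightness and the moment bound follow from Lemma 2(a). Any limit point is invariant for the kernel that updates only $X$, so it has the form $\nu(dy)\pi_y(dX)$. Test stationarity against a bounded continuous function of $y$, divide by $\lambda$, and pass to the limit. This gives $\nu\bar K=\nu$. Since $\bar K$ has a positive density, $\nu$ is unique.

By Lemma 2(b), $\pi_y$ is continuous in $y$, so $\bar K$ preserves bounded continuous functions. Adding $\tau g$ changes $\bar K$ by $O(\tau)$ in norm. Tightness and uniqueness then give the last claim. ■

### B. Unbalanced Forces Cause Escape

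We say that $\mathcal R$ is *balanced* if $\pi_f(\nabla f)=0$ for every anchored network.

*Lemma 4:* If $\mathcal R$ is not balanced, conclusions (a) and (b) of Theorem 2 hold.

*Proof:* Choose an anchored network and a signed coordinate vector $e$ with $\delta:=\pi_f(e\cdot\nabla f)>0$. Take $n$ copies of this network and one further agent, the hub, which has action $z$ and any rule from $\mathcal R$. Define

$$\hat f(X^1,\dots,X^n,z):=\sum_{l=1}^nf(Y^l)+u(z),\qquad Y^l:=X^l-n^{-1/2}ze. \tag{9}$$

We use $u(z)=\eta(\sqrt{1+z^2}-1)$ for (a) and $u(z)=mz^2/2$ for (b). For small $\eta$, both costs are admissible, with positive definite Hessian and a unique minimizer. In both cases $F_k\ge u(z_k)$.

Activate the hub with probability $\lambda$, and agent $i$ of each copy with probability $(1-\lambda)p_i/n$. By (A1), the updates of the copies act on $Y=(Y^l)$ through the kernel $P$ of the anchored cost $\sum_lf(Y^l)$. Its invariant law is $\pi_f^{\otimes n}$. Let $V$ and $Z$ be the objects of Lemma 2 for this kernel.

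The marginal cost of the hub is $S(Y)+u'(z)$, where

$$S(Y):=-n^{-1/2}\sum_le\cdot\nabla f(Y^l).$$

Under $\pi_f^{\otimes n}$, the variable $S$ has mean $-\delta\sqrt n$ and a variance independent of $n$. Hence $\mathbb ES_-\to\infty$ while $\mathbb ES_+$ stays bounded. Fix $n$ so that $\bar w:=\pi_f^{\otimes n}(w(S))\ge2$. Put $\zeta:=Z(w\circ S)$, so that $P\zeta-\zeta=\bar w-w(S)$.

By (2), a displacement $\Delta$ of the hub has conditional mean at least $w(S)-C_0|u'|$. It moves $Y$ by a distance $|\Delta|$. The expected absolute changes that it causes in $\zeta$ and $V$ therefore sum to at most $C(V+|u'|)$. Here $C$ does not depend on $u$ or $\lambda$, and we take it large enough for (7) as well.

Set $\theta:=\lambda/(1-\lambda)$, $L:=C/(1-\rho)$, and

$$H:=z+\theta\zeta(Y)-L\theta^2V(Y).$$

If $L\theta\le1$, adding the contributions of the hub and the copies gives

$$\begin{aligned}\lambda^{-1}\mathbb E_k[H_{k+1}-H_k]\ge{}&w(S)-C_0|u'|-C\theta(V+|u'|)\\&+\bar w-w(S)+L\theta\big((1-\rho)V-C\big).\end{aligned}$$

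The terms in $V$ cancel. For all small $\lambda$, with $C_1:=C_0+1$, we obtain

$$\mathbb E_k[H_{k+1}-H_k]\ge\lambda\big(1-C_1|u'(z_k)|\big). \tag{10}$$

For (a), take $\eta\le1/(2C_1)$, so that the drift in (10) is at least $\lambda/2$. Since $|u'|\le1$, an update of the hub multiplies $V^2$ by at most a constant in expectation. By (7), $\sup_k\mathbb EV(Y_k)^2<\infty$ if $\lambda$ is small. The increments of $H_k$ are then bounded in $L^2$, and the martingale strong law gives $\liminf H_k/k\ge\lambda/2$ almost surely. The Borel–Cantelli lemma gives $V(Y_k)/k\to0$. Thus $\liminf z_k/k\ge\lambda/2$, and (4) holds with $c=\eta\lambda/2$.

For (b), the change of variables in (9) does not depend on $m$, so the strong convexity constant is comparable to $m$. By (A2), $\mathbb E_kF_{k+1}\le(1-cm)F_k+s$ for a small constant $c>0$. This proves the upper bound in (5) and shows that $\mathbb E|H_k|$ is bounded. Summing (10) then gives

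$$\liminf_{k\to\infty}\frac1k\sum_{l<k}\mathbb E|z_l|\ge\frac1{C_1m}.$$

Since $F_l\ge mz_l^2/2$, the lower bound follows from the Cauchy–Schwarz inequality. ■

It remains to classify the balanced sets. In Lemmas 5–8 we assume that $\mathcal R$ is balanced.

### C. The Force on a Weakly Coupled Agent

A *probe* is a rule $K\in\mathcal R$ together with a cost $\psi\in\mathcal C$. Balance gives $R_\psi(\psi')=0$. The function $h_\psi:=Z\psi'\in\mathcal B$ therefore solves

$$h_\psi-K_\psi h_\psi=\psi', \tag{11}$$

and in particular it is continuous. Write $\partial_bK_\psi$ for the derivative of $K_\psi$ in the direction $b$. For $b,b_1,b_2\in C_b^\infty(\mathbb R)$ define

$$\begin{aligned}\Lambda_\psi b&:=(\partial_bK_\psi)h_\psi+b',\\ A(b_1,b_2)&:=\tfrac12R_\psi\big((\partial_{b_1}\partial_{b_2}K_\psi)h_\psi\big),\\ B(b_1,b_2)&:=R_\psi(b_1\,\Lambda_\psi b_2).\end{aligned}$$

The form $A$ is symmetric, while $B$ need not be. In the following identity, each term is the product of a quantity belonging to a network and a quantity belonging to the probe.

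*Lemma 5:* For every probe, every anchored network with cost $f$, and all $a_1,a_2\in C_b^\infty(\mathbb R^N)$ and $b_1,b_2\in C_b^\infty(\mathbb R)$,

$$\sum_{i,j=1}^2\Big[\operatorname{Cov}_{\pi_f}(a_i,a_j)A(b_i,b_j)+\chi_f(a_j;a_i)B(b_i,b_j)\Big]=0. \tag{12}$$

*Proof:* Adding constants to the $a_j$ does not change (12), so assume $\pi_f(a_j)=0$. For small $\varepsilon$, the cost

$$f(X)+\psi(y)+\varepsilon g_X(y),\qquad g_X:=\sum_ja_j(X)b_j,$$

is anchored. Apply Lemma 3 with the probe as the slow agent, and write $\langle\cdot\rangle$ for expectation under the limit $\nu_\varepsilon(dy)\pi_y(dX)$. Balance gives $\langle\psi'+\varepsilon g_X'\rangle=0$. Invariance of $\nu_\varepsilon$ gives $\langle K_{\psi+\varepsilon g_X}h_\psi-h_\psi\rangle=0$. Adding these and using (11),

$$\big\langle(K_{\psi+\varepsilon g_X}-K_\psi)h_\psi+\varepsilon g_X'\big\rangle=0. \tag{13}$$

By (A4), the integrand equals, uniformly in $X$,

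$$\varepsilon\sum_ja_j\Lambda_\psi b_j+\frac{\varepsilon^2}2\sum_{i,j}a_ia_j(\partial_{b_i}\partial_{b_j}K_\psi)h_\psi+O\big(|\varepsilon|^3(1+|y|)\big).$$

By Lemma 2(b), uniformly in $y$,

$$\begin{aligned}\pi_y(a_j)&=\varepsilon\sum_ib_i(y)\chi_f(a_j;a_i)+O(\varepsilon^2),\\ \pi_y(a_ia_j)&=\operatorname{Cov}_{\pi_f}(a_i,a_j)+O(\varepsilon).\end{aligned}$$

Finally, $\|\bar K-K_\psi\|=O(\varepsilon)$, so the argument for (8) shows that $\nu_\varepsilon\to R_\psi$ in the dual norm of $\mathcal B$. Divide (13) by $\varepsilon^2$ and let $\varepsilon\to0$. ■

### D. Rules With No Sensitive Probe

Call a probe *sensitive* if its form $B$ is not identically zero.

*Lemma 6:* A rule $K\in\mathcal R$ that has no sensitive probe is a gradient rule.

*Proof:* The function $\Lambda_\psi b$ is continuous, being a limit in $\mathcal B$ of continuous functions. Since $R_\psi$ has a positive density, $B=0$ implies $\Lambda_\psi b=0$ everywhere, for all $\psi\in\mathcal C$ and $b\in C_b^\infty$.

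Fix $\psi$ and put $h:=h_\psi$. Let $b\in C_b^\infty$ satisfy $\psi+b\in\mathcal C$, and use the subscript $t\in[0,1]$ for objects associated with $\psi+tb$. The operator $Z_t=(I-K_t+R_t)^{-1}-R_t$ is differentiable in $t$, and hence so is $h_t$. Differentiating (11) gives

$$(I-K_t)\dot h_t=\Lambda_{\psi+tb}\,b=0.$$

By Lemma 2(a), $\dot h_t$ is a constant function. Thus $h_{\psi+b}-h$ is constant, and

$$h-K_\varphi h=\varphi' \tag{14}$$

holds for $\varphi=\psi+b$.

Every $\varphi\in\mathcal C$ is a limit in $\mathcal C$ of such costs. To see this, fix a smooth cutoff $\vartheta$ with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$. Set $b_n'(0)=\varphi'(0)-\psi'(0)$ and $b_n''=\vartheta(\cdot/n)(\varphi''-\psi'')$ on $[-2n,2n]$. On each side of this interval, continue $b_n''$ by a wide, low bump whose integral returns $b_n'$ to zero. If the bumps are wide enough, then $b_n\in C_b^\infty$, $\psi+b_n\in\mathcal C$, and $\psi+b_n\to\varphi$. By continuity, (14) holds for all $\varphi\in\mathcal C$ with the same $h$.

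By (A1), each translate $h(\cdot+\tau)$ also solves (14). Therefore $h(\cdot+\tau)-h$ is constant for every $\tau$, and the continuous function $h$ is affine. Its slope is nonzero by (14). Writing this slope as $1/\gamma$, equation (14) becomes (1), and (2) shows that $\gamma>0$. ■

### E. One Sensitive Probe Makes Every Rule Thermal

Reading a temperature from a weakly coupled system is a familiar idea in statistical physics [16]. Here it works directly unless $B$ is antisymmetric, and that case needs a separate argument.

*Lemma 7:* If a sensitive probe exists, there is $\beta\in\mathbb R$ such that

$$\chi_\varphi(a;a)=-\beta\operatorname{Var}_{R_\varphi}(a) \tag{15}$$

for every rule in $\mathcal R$, every $\varphi\in\mathcal C$, and every $a\in C_b^\infty(\mathbb R)$.

*Proof:* Fix a sensitive probe $(K,\psi)$. Taking $N=1$ and $a_2=0$ in (12) gives

$$\operatorname{Var}_{R_\varphi}(a)A(b,b)+\chi_\varphi(a;a)B(b,b)=0. \tag{16}$$

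If $B(b,b)\ne0$ for some $b$, then (15) holds with $\beta=A(b,b)/B(b,b)$.

Otherwise $B$ is antisymmetric and nonzero. Then (16) forces $A=0$, and (12) reduces to the reciprocity relation

$$\chi_f(a_1;a_2)=\chi_f(a_2;a_1) \tag{17}$$

for every anchored network and all $a_1,a_2\in C_b^\infty$.

Suppose that no $\beta$ satisfies (15). Nonconstant functions have positive variance, so there are two choices of a rule, a cost $\varphi_j$, and a function $a_j$ for which the vectors

$$(v_j,\kappa_j):=\big(\operatorname{Var}_{R_{\varphi_j}}(a_j),\,\chi_{\varphi_j}(a_j;a_j)\big),\qquad j=1,2,$$

are linearly independent. Center the $a_j$ so that $R_{\varphi_j}(a_j)=0$. We use agents of these two types to vary the noise felt by the probe without changing its stationary law, and derive a contradiction.

*Step 1: A star network.* Near zero, define the smooth functions

$$\omega_j(t):=\int_0^tR_{\varphi_j+t'a_j}(a_j)\,dt',$$

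using the rule of type $j$. They satisfy $\omega_j(0)=\omega_j'(0)=0$ and $\omega_j''(0)=\kappa_j$. Put $b_n(y):=\sin(y/\sqrt n)$. For small $t_1,t_2>0$ and $\theta\in[0,1]$, attach $n$ agents of each type to the probe through the cost

$$f_\theta:=\psi(y)+\sum_{j=1}^2\sum_{l=1}^n\Big[\varphi_j(x_{jl})+\theta t_jb_n(y)a_j(x_{jl})-\omega_j\big(\theta t_jb_n(y)\big)\Big].$$

Let $t:=\max(t_1,t_2)$. The coupling changes each diagonal entry of the Hessian by $O(t)$. The only nonzero off-diagonal entries lie in the row and column of $y$, and each is $O(t/\sqrt n)$. The Hessian therefore changes by $O(t)$ in operator norm. Hence $f_\theta$ is anchored whenever $t<t_0$, for some $t_0>0$ independent of $n$ and $\theta$.

*Step 2: The law of the probe is unchanged.* Take $g\in C_b^\infty(\mathbb R)$. For small $\tau$, let $\pi_{\theta,\tau}$ be the invariant law for $f_\theta+\tau g(y)$ when the probe is activated with probability $\lambda$. By (17),

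$$\partial_\theta\big[\pi_{\theta,\tau}(g)\big]=\partial_\tau\big[\pi_{\theta,\tau}(\partial_\theta f_\theta)\big].$$

Integration over $[0,1]\times[0,\tau_0]$ gives

$$\int_0^{\tau_0}(\pi_{1,\tau}-\pi_{0,\tau})(g)\,d\tau=\int_0^1(\pi_{\theta,\tau_0}-\pi_{\theta,0})(\partial_\theta f_\theta)\,d\theta. \tag{18}$$

Let $\lambda\to0$ and use Lemma 3 and bounded convergence. In the limit, given $y$, the $x_{jl}$ are independent with laws $R_{\varphi_j+\theta t_jb_n(y)a_j}$. By the definition of $\omega_j$, the function

$$\partial_\theta f_\theta=\sum_{j,l}t_jb_n(y)\big[a_j(x_{jl})-\omega_j'(\theta t_jb_n(y))\big]$$

then has conditional mean zero. The right side of (18) thus tends to zero. Dividing the limiting identity by $\tau_0$ and letting $\tau_0\to0$ shows that the law $\nu$ of Lemma 3 is the same for $f_1$ and $f_0$. For $f_0$ it is $R_\psi$. The averaged kernel $\bar K_n$ of $f_1$ therefore satisfies

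$$R_\psi\bar K_n=R_\psi. \tag{19}$$

*Step 3: A Gaussian limit.* Under $f_1$, the local cost of the probe is, up to a constant,

$$z\mapsto\psi(z)+G_n\sqrt n\,b_n(z)-n\sum_j\omega_j(t_jb_n(z)),\qquad G_n:=\frac1{\sqrt n}\sum_{j,l}t_ja_j(x_{jl}).$$

Set $(v,\kappa):=\sum_jt_j^2(v_j,\kappa_j)$ and fix the current action $y$. Under $\pi_y$, the summands of $G_n$ are independent and uniformly $O(n^{-1/2})$. The mean of $G_n$ is $\sqrt n\sum_jt_j\omega_j'(t_jb_n(y))$, which tends to $\kappa y$, and its variance tends to $v$. Thus $G_n$ converges in law to $\kappa y+\sqrt v\,\xi$, where $\xi$ is standard Gaussian.

Realize this convergence almost surely. Since $b_n^{(r)}=O(n^{-r/2})$, the local costs then converge in $\mathcal C$ to $\psi_{y,\sqrt v\xi}$, where

$$\psi_{y,u}(z):=\psi(z)-\tfrac\kappa2(z-y)^2+uz.$$

These limits belong to $\mathcal C$ for all $y$ and $u$ if $t_0$ is small. By (A3), (19), and bounded convergence,

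$$\mathbb E\int R_\psi(dy)\,K_{\psi_{y,\sqrt v\xi}}\,q(y)=R_\psi(q) \tag{20}$$

for every bounded continuous $q$.

*Step 4: The contradiction.* By linear independence, $(v,\kappa)$ ranges over a nonempty open set as $t_1$ and $t_2$ vary. We can therefore fix $\kappa$ so that (20) holds on an interval of values of $v$. The left side of (20) is the integral of a fixed bounded function against a centered Gaussian density of variance $v$, so it is real analytic in $v>0$. Hence (20) holds for all $v>0$.

For every $v$, the old and new actions in (20) both have law $R_\psi$. Their difference thus satisfies $\mathbb E|\Delta|\le2R_\psi(|y|)$. However, the marginal cost at the old action is $U=\psi'(y)+\sqrt v\,\xi$, and (2) gives $\mathbb E|\Delta|\ge\alpha\mathbb EU_--C_0$. This tends to infinity with $v$, which is a contradiction. ■

*Lemma 8:* If (15) holds, then $\beta>0$ and every rule in $\mathcal R$ is thermal at temperature $1/\beta$.

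*Proof:* Fix a rule. Polarizing (15) gives, for all $\varphi\in\mathcal C$ and $a,g\in C_b^\infty$,

$$\chi_\varphi(a;g)+\chi_\varphi(g;a)=-2\beta\operatorname{Cov}_{R_\varphi}(a,g). \tag{21}$$

We first extend this to $g\in\mathcal G$. With the cutoff from Lemma 6, put $g_n(x):=g(0)+\int_0^xg'(t)\vartheta(t/n)\,dt$, which belongs to $C_b^\infty$. For $(\theta,\tau)$ in a small square independent of $n$, the law $R=R_{\varphi+\theta a+\tau g_n}$ satisfies

$$\partial_\tau R(a)+\partial_\theta R(g_n)=-2\beta\operatorname{Cov}_R(a,g_n).$$

By Lemma 2(c), the functions $R(a)$, $R(g_n)$, and $\operatorname{Cov}_R(a,g_n)$ of $(\theta,\tau)$ converge boundedly as $n\to\infty$. The identity therefore holds for $g$ in the sense of distributions. By Lemma 2(b), it holds pointwise.

Now take $g=\varphi'$. Differentiating the balance identity $R_{\varphi+\theta a}(\varphi'+\theta a')=0$ gives $\chi_\varphi(\varphi';a)=-R_\varphi(a')$. By (A1), $R_{\varphi(\cdot+\tau)}(a)=R_\varphi(a(\cdot-\tau))$, and differentiating gives $\chi_\varphi(a;\varphi')=-R_\varphi(a')$. Since $R_\varphi(\varphi')=0$, equation (21) becomes

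$$R_\varphi(a')=\beta R_\varphi(a\varphi')\qquad\text{for all }a\in C_b^\infty.$$

The distributional derivative of $e^{\beta\varphi}R_\varphi$ is thus zero, so $R_\varphi\propto e^{-\beta\varphi}$. As $R_\varphi$ is a probability law, $\beta>0$. ■

*Proof of Theorem 2:* Suppose that $\mathcal R$ is balanced. Some rule in $\mathcal R$ is not a gradient rule, so Lemma 6 provides a sensitive probe. By Lemmas 7 and 8, all rules are then thermal at one temperature, contrary to the hypothesis. Hence $\mathcal R$ is not balanced, and Lemma 4 applies. ■

*Remark 1:* Theorem 2 is consistent with [3], since the cost in part (a) is not strongly convex. Part (b) shows that an inverse dependence on the strong convexity constant is attained by every fixed collection of regular rules outside the two classes. The constants depend on the rules and may be small.

## V. Case Studies

The classification reduces stability on all networks to a check on a single agent.

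### A. Heuristic Rational and Memoryless Agents

A rule is *memoryless* if $K_\varphi(x,\cdot)$ does not depend on $x$.

*Corollary 1:* No regular heuristic rational rule is stable. A regular memoryless rule is stable if and only if it is logit response at some temperature.

*Proof:* For both kinds of rule, $x+d_\varphi(x)$ does not depend on $x$. This is incompatible with (1) when $\varphi$ is not quadratic, so a stable rule of either kind must be thermal. A memoryless thermal rule is logit response.

For a heuristic rational thermal rule, invariance would force the Gibbs law of every $\varphi\in\mathcal C$ to have mean $\operatorname{argmin}\varphi$. Take $\varphi'(0)=0$ and $\varphi''$ strictly increasing. Then $\varphi(x)>\varphi(-x)$ for $x>0$, so the mean is negative while the minimizer is zero. ■

For the best response with Gaussian noise, this same $\varphi$ gives $R_\varphi(\varphi')=\mathbb E\varphi'(\sigma\xi)>0$. Balance then fails for a single agent. In that case the diverging network (9) is a star with convex pairwise costs, of the form studied in [3], with a rarely activated hub.

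### B. Proximal Steps and Repeated Gradient Steps

Consider the rules $\Phi_\varphi(x)+\sigma\xi$ of Section III. On the cost $cx^2/2$, with $c\in(\mu,M)$, they take the form $\varrho(c)x+\sigma\xi$. A gradient rule requires $1-\varrho(c)$ to be proportional to $c$. A thermal rule requires $1-\varrho(c)^2$ to be proportional to $c$.

A proximal step has $\varrho(c)=(1+\gamma c)^{-1}$, and $j\ge2$ gradient steps have $\varrho(c)=(1-\gamma c)^j$. Both fail both conditions. Thus one gradient step per activation, followed by Gaussian noise, is stable. Two steps followed by the same noise are not.

### C. Mixed Populations

Regular gradient rules with different step sizes and noise laws can be combined freely. In contrast, a set containing logit rules at two different temperatures is unstable. So is the set consisting of a logit rule and the Gaussian gradient rule, because $1-(1-\gamma c)^2$ is not proportional to $c$. Each of these rules is stable on its own.

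## VI. Conclusion

We determined which regular local rules keep every admissible convex network of scalar agents near its optimum, for all activation probabilities. Either all agents take fixed gradient steps on average, or all preserve the Gibbs distribution at one temperature. In every other case, some network converts their errors into a steady increase of the cost. Being optimal on average is therefore not enough to sustain near optimal behavior.

The proof uses unequal activation probabilities and, in general, terms that couple more than two agents. We have not determined whether further rules become stable when either freedom is removed. Vector actions and rules without densities, such as quantized updates or Metropolis steps with rejection, are also outside the theorem.
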